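# Approximation of smooth conditional densities by mixtures of regressions with few gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of normal regressions can follow the covariates through its means or through its mixing probabilities. This paper determines how much of the second kind of flexibility is needed. The means are polynomials of degree $n$. The mixing probabilities are a covariate-dependent convex combination of $G$ fixed vectors, so that $G=1$ gives constant weights. The target is an infinitely smooth, rapidly decaying density of a multivariate response, given $k$ covariates with a density bounded above and below on a cube. Any zeros of the target are flat, and its conditional supports are connected without bottlenecks.

For every such target the best Kullback–Leibler error is $n^{-c+o(1)}$, where for $G\ge2$ the means are required to be bounded by $n$. The exponent $c$ is an integer or infinity, and it is a topological invariant of the support. Neither additional components nor heteroscedasticity improve it. The least $G$ that gives convergence faster than every power of $n$ is the Schwarz genus of the support. It equals one for scalar responses and for convex supports, and its largest possible value is $\lfloor k/2\rfloor+1$. The exact exponent of posterior contraction is obtained for a sieve prior on these models.

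## 1. Introduction

In a mixture of normal regressions, or mixture of experts [Jacobs et al. (1991)], the covariates can enter the components, the mixing probabilities or both. The choice is a recurring issue in applications [Villani, Kohn and Giordani (2009); Wade, Inácio and Petrone (2023)]. Constant mixing probabilities are convenient for computation, and one would like to know what they cost.

Norets (2010) proved that either flexible mixing probabilities or flexible means suffice for approximation in the Kullback–Leibler (KL) distance. His result for flexible means requires a scalar response, because it places the means at conditional quantiles. His Section 5 leaves two questions open. The first is whether the construction extends to multivariate responses, through equal probability partitions that vary smoothly with the covariates. The second is whether flexible mixing probabilities really approximate better, as a comparison of upper bounds suggests. This paper answers both for smooth targets, by finding the exact approximation exponent of each target in a family of models that connects the two specifications.

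Let $F$ be a distribution on $R^d\times X$, $X=[0,1]^k$, with conditional density $f(y|x)$. For a model density $p$, write
$$
d_{\rm KL}(f,p)=\int\log\frac fp\,dF,\qquad H^2(f,p)=\iint(\sqrt f-\sqrt p)^2\,dy\,F(dx).
$$
Both $d_{\rm KL}$ and the $L_1$ distance $\iint|f-p|\,dy\,F(dx)$ are at least $H^2$. The models have the form
$$
p(y|x)=\sum_{g=1}^G\alpha_g(x)\sum_{j=1}^m w_{gj}\,\phi\big(y,\mu_{gj}(x),\Sigma_{gj}(x)\big). \tag{1.1}
$$
Here $\phi(y,\mu,\Sigma)$ is a normal density, and $(\alpha_g(x))_g$ and $(w_{gj})_j$ are probability vectors. I call the $\alpha_g$ *gates*. With one gate the mixing probabilities are constant. With one gate per component they are unrestricted.

The main result can be described as follows. Try to choose $G$ continuous functions of $x$ so that, at each $x$, one of them lies well inside the support of $f(\cdot|x)$. It may be necessary to discard a set of covariate values. Let $c_G$ be the largest codimension that this set can have. Under the conditions of Section 2, the best KL error with polynomial means of degree $n$ is $n^{-c_G+o(1)}$. If nothing has to be discarded, the error decreases faster than any power of $n$.

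Within this class of targets, constant weights therefore give very fast convergence for scalar responses, convex supports and positive densities. For other multivariate targets they need not. Section 3 gives a smooth density with $d=k=2$ that has no continuously varying fine partitions. Its error is $n^{-2+o(1)}$ with constant weights, while two gates make the error smaller than any power.

Section 2 states the approximation results. Section 3 finds the number of gates that is needed, and Section 4 treats estimation. Earlier work is compared in Section 5, and Section 6 discusses implications and limitations. Longer proofs are in the Appendix.

## 2. The approximation exponent

Let $\mathcal M(n,G)$ be the set of densities (1.1) whose means are polynomials of total degree at most $n$. If $G\ge2$, the means must also satisfy $|\mu_{gj}|\le n$ on $X$. The number $m$ is arbitrary, and the gates and the covariance matrices are arbitrary measurable functions.

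**Assumption 2.1.**

1. The covariates have a Lebesgue density on $X$ that is bounded above and away from zero.
2. $f$ is infinitely differentiable in $(y,x)$. For every multi-index $a$, every $\eta\in(0,1)$ and every $r>0$,
$$|D^af|\le C_{a,\eta}f^{1-\eta},\qquad f(y|x)\le C_r(1+|y|)^{-r}.$$
3. There is $\kappa>0$ such that, for every $x$, any two points $y,y'$ are joined by a path on which
$$f(\cdot|x)\ge\kappa\min\{f(y|x),f(y'|x)\}.$$

Part 2 is an infinite order version of the conditions on relative derivatives used for normal mixtures by Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013). It allows normal tails, and it allows $f$ to vanish as $e^{-1/t}$ does at $t=0$. Part 3 allows several modes and holes in the support. It holds whenever the sets $\{y:f(y|x)>t\}$ are connected for all $x$ and all $t$ below a fixed level. The shape and the topology of the support
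$$S(x)=\{y:f(y|x)>0\}$$
may change with $x$.

For $s=(s_1,\dots,s_G)\in(R^d)^G$, put $\Phi(s,x)=\max_gf(s_g|x)$.

**Definition 2.1.** A *$G$-selection with defect set $Z$* is a continuous map $s:X\setminus Z\to(R^d)^G$ such that $\inf_{x\in X\setminus Z}\Phi(s(x),x)>0$. Put $c_G=\infty$ if there is a $G$-selection with $Z=\varnothing$. Otherwise, $c_G$ is the largest $j\le k$ for which $Z$ can be a finite union of affine subspaces of codimension at least $j$.

Piecewise constant maps show that $j=1$ is always possible under part 2 of the assumption. The sets $\{f\ge t\}$, $t>0$, are compact and exhaust $\{f>0\}$. Hence $c_G$ depends on $f$ only through the open set $\{f>0\}$ and its projection onto $X$.

**Theorem 2.1.** *Suppose Assumption 2.1 holds, and fix $G\ge1$. If $c_G<\infty$, then*
$$
\inf_{p\in\mathcal M(n,G)}d_{\rm KL}(f,p)=n^{-c_G+o(1)}. \tag{2.1}
$$
*If $c_G=\infty$, the infimum is $O(n^{-A})$ for every $A$.*

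*For any $\theta>0$, the upper bounds are attained with at most $n^\theta$ components, constant spherical covariance matrices, and multinomial logit gates with polynomial indices of degree at most $n$.*

*The same conclusions hold for $H^2$ and for the $L_1$ distance. They also hold if the polynomial means are replaced by arbitrary means with Lipschitz constant at most $n$.*

The theorem rests on two propositions. I state them next and describe the ideas behind their proofs.

### 2.1. Lower bound

**Proposition 2.1.** *Suppose parts 1 and 2 of Assumption 2.1 hold and $c_G<\infty$. For every $\theta>0$ and all sufficiently large $n$, every $p\in\mathcal M(n,G)$ satisfies $H^2(f,p)\ge n^{-c_G-\theta}$. The same is true for means with Lipschitz constant at most $n$.*

An accurate mixture contains $G$ means, one for each gate, that leave the support simultaneously only on a small set of covariates. A polynomial of degree $n$ needs a distance of about $1/n$ to leave the support and return. If the exceptional set has volume much smaller than $n^{-j}$, then the $j$-dimensional faces of a suitable grid avoid it. The values of the means on these faces extend to a selection with defects of codimension $j+1$. Thus any improvement on the exponent $j$ yields, through the upper bound, the exponent $j+1$. This is why only integers occur.

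### 2.2. Constant weights along a selection

**Proposition 2.2.** *Suppose Assumption 2.1 holds. There is $K=K(d,k)$ with the following property. Fix $\varepsilon\in(0,1/K)$, $A>0$ and $t_0>0$, and put $\Delta=n^{-1+K\varepsilon}$. Let the maps $s=s_n:X\to R^d$ satisfy $|D^as|\le C_a\Delta^{-|a|}$ for every multi-index $a$, including $a=0$.*

*Then, for all sufficiently large $n$, there is $p\in\mathcal M(n,1)$ such that*
$$
\int|p(y|x)-f(y|x)|\,dy\le Cn^{-A}\qquad\text{whenever }f(s(x)|x)\ge t_0 .
$$
*It has at most $n^{K\varepsilon}$ components, common covariance matrix $n^{-2\varepsilon}I$, and means bounded by $n$. Means with Lipschitz constant at most $n$ can be used in place of polynomials.*

The proof starts from a mixture with fixed means on a lattice and weights that depend on $x$. A curve based at $s(x)$ visits the lattice points in turn, and the mixing distribution is moved to the parameter of this curve. The parameter is scalar, so the quantile idea of Norets (2010) applies to it.

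Two adjustments make the quantiles smooth in $x$. First, a small mass is spread along the whole curve, and its effect is cancelled by a signed correction of the lattice weights. Second, the points are visited roughly in decreasing order of density, so that a large mass never has to pass through a region of small density.

## 3. The number of gates

In the next proposition, a lower bound larger than $k$ means that the exponent is infinite. A space is $i$-connected if every map into it from a sphere of dimension at most $i$ extends to the ball.

**Proposition 3.1.** *Under Assumption 2.1:*

1. *If every $S(x)$ is $i$-connected, where $0\le i\le k-1$, then $c_1\ge i+2$. In particular, $c_1\ge2$.*
2. *$c_{G+G'}\ge c_G+c_{G'}$.*

The *genus* of the support [Schwarz (1966)] is the least number of relatively open sets that cover $X$ and each carry a continuous map $s$ with $s(x)\in S(x)$.

**Corollary 3.1.** *Under Assumption 2.1, the KL error of $\mathcal M(n,G)$ decreases faster than every power of $n$ if and only if $G$ is at least the genus. For smaller $G$, the exponent is an integer between $2G$ and $k$. The genus is at most $\lfloor k/2\rfloor+1$.*

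*Proof.* A $G$-selection without defects gives the open cover $\{x:f(s_g(x)|x)>0\}$, $g\le G$. Conversely, shrink an open cover to a closed one and extend the maps to $X$ by the Tietze theorem. By compactness this gives a $G$-selection without defects. The remaining claims follow from Theorem 2.1 and Proposition 3.1. $\square$

**Example 3.1** (Constant weights suffice). If Assumption 2.1 holds and the supports are contractible, then $c_1=\infty$. This covers $d=1$, convex supports and everywhere positive densities.

In particular, it covers every finite normal mixture with smooth positive weights, smooth means and smooth positive definite covariance matrices. Part 2 of the assumption holds because $D^af/f$ grows at most polynomially in $y$. For part 3, move from $y$ straight to the mean of the component that contributes most at $y$. Then move between the means inside a fixed compact set.

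**Example 3.2** (A direction that follows a signal). Let $e(t)=e^{-1/t}1\{t>0\}$ and $b\ge2$. For $x,y\in R^b$, let
$$
f_0(y|x)\propto e(|y|^2-1)\,e(4-|y|^2)\,e(1+x'y).
$$
The response has length between one and two, and it cannot point directly against a signal with $|x|\ge1$. Take $r$ independent blocks,
$$f(y|x)=\prod_{i=1}^rf_0(y^{(i)}|x^{(i)}),$$
with $x$ uniform on $[-2,2]^{br}$. The size of the cube plays no role in the results above.

Part 2 of Assumption 2.1 follows from the corresponding property of $e$. For part 3, treat one block at a time. Rotate $y$ toward the direction of $x$, or toward a fixed direction if $x=0$. Then move radially to $|y|^2=5/2$. Along this path $f_0$ stays above $e(1)$ times its initial value.

For this density,
$$
c_G=bG\quad\text{if }G\le r,\qquad c_G=\infty\quad\text{if }G>r. \tag{3.1}
$$
The map with blocks $\frac32x^{(i)}/|x^{(i)}|$ gives $c_1\ge b$, and hence $c_G\ge bG$.

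For the reverse inequality, let $G\le r$ and suppose that a selection $s$ has defects of codimension greater than $bG$, or none. Fix the last $r-G$ blocks of $x$ so that the resulting slice of the cube misses the defects. On this slice, define $v=(v_1,\dots,v_G)$ by
$$
v_g(x)=f(s_g(x)|x)\,s_g^{(g)}(x)+(|x^{(g)}|-1)_+\,x^{(g)} .
$$
If $f(s_g(x)|x)>0$, then $v_g(x)\neq0$. Thus $v$ has no zero. By Brouwer's theorem, $-2v/|v|_\infty$ has a fixed point. At this point some block has $|x^{(g)}|\ge2$, and $v_g$ is a negative multiple of $x^{(g)}$. It follows that $f(s_g(x)|x)>0$ and that $s_g^{(g)}(x)$ is a negative multiple of $x^{(g)}$. The definition of $f_0$ excludes this, which proves (3.1).

Adding irrelevant covariates does not affect the argument. Taking $r=1$ shows that every value $2,\dots,k$ occurs as $c_1$. Taking $b=2$ shows that the bound $\lfloor k/2\rfloor+1$ is attained.

The case $b=2$, $r=1$ also shows that the partitions envisaged by Norets (2010) need not exist. Suppose that even one cell $A(x)\subset S(x)$ has positive probability, diameter at most $1/4$, and a conditional mean $v(x)$ that is continuous in $x$. Then $|v|>3/4$ and $x'v>-1-|x|/4$. So $v$ has no zero and is never a negative multiple of $x$ on the boundary of the square. This again contradicts Brouwer's theorem.

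**Example 3.3** (An exponent larger than $d$). Let $\mathcal H:R^4\to R^3$ be the quadratic Hopf map, for which $|\mathcal H(x)|=|x|^2$. Let $f(y|x)=f_0(y|\mathcal H(x))$ on $[-2,2]^4$. The selection $\frac32\mathcal H/|\mathcal H|$ has a single point defect. A selection without defects would be homotopic to $\mathcal H$ in $R^3\setminus\{0\}$ on the boundary of the cube, and so the Hopf map would be null-homotopic. Hence $c_1=4$, although $d=3$.

## 4. Estimation

Fix $G$ and consider the following prior. The pair $(m,n)$, with $m\ge1$ and $n\ge2$, has probability proportional to $\exp(-mn^k)$. Given this pair, the remaining parameters are independent.

- Each vector $(w_{gj})_j$ is uniform on the simplex.
- $\Sigma_{gj}=\sigma_{gj}^2I$, with $\sigma_{gj}$ uniform on $[1/n,1]$.
- The gates are multinomial logit. Each index and each mean is uniform on the convex set of polynomials of degree at most $n$ that are bounded by $n$ on $X$.

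**Corollary 4.1.** *Suppose Assumption 2.1 holds and $N$ observations are drawn independently from $F$. Let $c=c_G$ and $\theta>0$. If $c<\infty$, the posterior probability of*
$$
N^{-c/(c+k)-\theta}\le H^2(f,p)\le N^{-c/(c+k)+\theta}
$$
*converges to one in probability. If $c=\infty$, the same is true of the event $H^2(f,p)\le N^{-1+\theta}$.*

For Example 3.2 with $d=k=2$, the squared Hellinger error is $N^{-1/2+o(1)}$ with constant weights and at most $N^{-1+o(1)}$ with two gates. The lower bound concerns this prior, which charges for the number of parameters. It is not a minimax bound over all estimators.

## 5. Comparison with earlier work

Jiang and Tanner (1999) and Mendes and Jiang (2012) give approximation rates for targets in an exponential family. Norets and Pati (2017) obtain adaptive rates for smooth nonparametric conditional densities. In these papers every component has its own covariate-dependent weight, so the number of gates grows with the accuracy. Nguyen, Chamroukhi and Forbes (2019) prove denseness for multivariate responses with flexible gates. Nguyen (2026) studies conditions for KL approximation without covariates.

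For constant weights, Norets (2010), Barrientos, Jara and Quintana (2012) and Pati, Dunson and Tokdar (2013) establish approximation, support or consistency. Their conditions allow rougher densities than Assumption 2.1, but their results do not identify the order of the error. I am not aware of earlier matching bounds that depend on the topology of the support or on a fixed number of gates.

A mixture with constant weights represents the response as a random function of $x$. Exact representation of Markov kernels by random continuous or smooth maps was studied by Blumenthal and Corson (1970), Quas (1991) and Jost, Kell and Rodrigues (2015). For generative models, Cornish et al. (2020), Tanielian et al. (2020) and Salmona et al. (2022) show that mismatched supports or separated modes force large Lipschitz or bi-Lipschitz constants in the latent variable. Here the dependence on the latent label is unrestricted and every conditional support is connected. The obstruction comes from the way in which the supports fit together as $x$ varies.

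Several tools are borrowed. Generic grids and retraction onto their skeleta come from Federer and Fleming (1960) and from the theory of Sobolev maps [White (1988); Bethuel (1991); Hang and Lin (2003)]. Proposition 3.1 adapts classical arguments of Michael (1956) and Schwarz (1966). The use of the genus to count the branches of a procedure is due to Smale (1987); see also Farber (2003). The correction of the smoothing bias follows Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013). The passage from Hellinger to KL bounds is in the spirit of Wong and Shen (1995).

## 6. Discussion

For the targets considered here, flexible means can do almost all the work of flexible mixing probabilities. The number of gates needed for very fast convergence does not grow with the accuracy, the number of modes or the dimension of the response. When there are too few gates, however, neither more components nor flexible covariance matrices improve the exponent.

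A finite exponent requires zeros of the density, but the obstruction also affects nearby positive densities. For $f_\eta=(1-\eta)f+\eta\phi(\cdot,0,I)$, the triangle inequality gives $H(f_\eta,p)\ge H(f,p)-\sqrt{2\eta}$. The lower bound of Proposition 2.1 therefore persists until the squared error is of order $\eta$.

The results leave the factors $n^{o(1)}$ undetermined. The upper bound does not cover finite smoothness or supports with gaps. For $G\ge2$, I do not know whether the bound on polynomial means can be removed from the lower bound.

## Appendix

Throughout, $n$ is sufficiently large, and constants do not depend on $n$. Lemmas A.1–A.3 are at the end. In addition to the Bernstein and Markov inequalities for polynomials, three standard facts are used.

- *Jackson's theorem.* A function $u\in C^r(X)$ is uniformly within $C_rn^{-r}\max_{|a|\le r}\|D^au\|_\infty$ of a polynomial of degree at most $n$.
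- *The Remez inequality* of Brudnyi and Ganzburg (1973). If $B\subset R^j$ is a convex body, $E\subset B$ has positive volume, and $P$ has degree at most $n$, then
$$\sup_B|P|\le(4j\operatorname{vol}B/\operatorname{vol}E)^n\sup_E|P|.$$
- *The lattice rule.* For a Schwartz function $u$ on $R^j$ and an integer $r>j$, Poisson summation gives
$$
\Big|h^j\sum_{z\in h\mathbb Z^j}u(z)-\int u\Big|\le C_rh^r\sum_{|a|=r}\|D^au\|_1. \tag{A.1}
$$

### Proof of Proposition 2.1

Write $c=c_G$, and suppose that $H^2(f,p)<n^{-c-\theta}$. Fix $\varepsilon\in(0,1/2)$ with
$$[2d+2k+3k(G+1)]\,\varepsilon<\theta,$$
and put $t=n^{-2(c+\theta)}$.

*Step 1. Components whose means have low density.* Let $E=\{(y,x):f(y|x)<8t\}$. Since $\sqrt f$ is integrable, $F(E)\le C\sqrt t$. The inequality $p\le2f+2(\sqrt p-\sqrt f)^2$ gives
$$
\int_Ep(y|x)\,dy\,dx\le Cn^{-c-\theta}. \tag{A.2}
$$

Suppose that $f(\mu|x)<4t$. By Lemma A.1, the section $E_x$ contains the ball of radius $n^{-\varepsilon}$ around $\mu$, and it contains $\{|y|>n^\varepsilon\}$. Consider any normal distribution with mean $\mu$. If its largest variance in any direction is at most $4n^{2\varepsilon}$, the ball has probability at least $C^{-1}n^{-2d\varepsilon}$. Otherwise $\{|y|>n^\varepsilon\}$ has probability at least $1/2$.

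Put $b_g(x)=\sum_jw_{gj}1\{f(\mu_{gj}(x)|x)<4t\}$. Since $\prod_gb_g\le\min_gb_g\le\sum_g\alpha_gb_g$, (A.2) implies
$$
\int_X\prod_gb_g(x)\,dx\le Cn^{-c-\theta+2d\varepsilon}.
$$
Draw one component for each gate, independently, with probabilities $w_{gj}$. Call the resulting vector of means $\mu$. The last integral is the expected volume of
$$W=\{x:\Phi(\mu(x),x)<4t\}.$$
Fix a choice of $\mu$ for which $\operatorname{vol}W\le Cn^{-c-\theta+2d\varepsilon}$.

*Step 2. Choice of a grid.* Consider the grids of Lemma A.2 with mesh $\ell=n^{-2\varepsilon}$ and a uniformly distributed shift. Sum the $c$-dimensional volumes of $W\cap P$ over the coordinate planes $P$ that contain the $c$-dimensional faces. By Fubini's theorem, the expected sum is at most $C\ell^{-k}\operatorname{vol}W$. For some shift, all these planes therefore satisfy
$$
\operatorname{vol}_c(W\cap P)\le Cn^{-c-\theta+2(d+k)\varepsilon}<n^{-c-3k(G+1)\varepsilon}.
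$$
By Lemma A.3, $\Phi(\mu(x),x)\ge t$ on the whole $c$-skeleton of this grid.

*Step 3. Extension.* Let $\mathcal R$ be the map onto that skeleton from Lemma A.2. It moves points by $O(n^{-2\varepsilon})$, so Lemma A.1 gives $\Phi(\mu(\mathcal R(x)),x)\ge t/2$ wherever $\mathcal R$ is defined. Thus $\mu\circ\mathcal R$ is a $G$-selection. Its defects have codimension $c+1$, and there are none if $c=k$. This contradicts the definition of $c$. $\square$

### Proof of Proposition 2.2

Put
$$\sigma=n^{-\varepsilon},\qquad h=\sigma^2,\qquad \delta=1/\lceil1/(h\Delta)\rceil,$$
and write $\phi_\sigma=\phi(\cdot,0,\sigma^2I)$. Then $\delta\le h$, and $s$ varies by $O(h)$ over distances $O(\delta)$. The integer $r$ is fixed and is as large as required in terms of $A$, $\varepsilon$, $d$ and $k$. Let $\Lambda$ be the logistic distribution function and $\lambda=\Lambda(1-\Lambda)$ its density. Note that $|\lambda^{(i)}|\le C_i\lambda$.

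Call a family of functions $U(u,x)$ *tame* if
$$
|\partial_u^iD_x^aU|\le C_{i,a}\,\delta^{-|a|}h^{-K_0(1+i+|a|)}\quad\text{for all }i,a, \tag{A.3}
$$
where $K_0$ depends only on $d$ and $k$. The constants $C_{i,a}$ may depend on all the fixed parameters. By the product and chain rules, tameness is preserved by products and by substitution in the argument $u$. It is also preserved by taking reciprocals and logarithms of functions bounded below by $h^{K_0}$. The value of $K_0$ increases finitely many times below, and $K$ is chosen last.

*Step 1. A lattice mixture.* Let
$$\tilde f=\sum_{i<r}\frac{(-\sigma^2\nabla_y^2/2)^if}{i!}.$$
Differentiating $\phi_\sigma*\tilde f$ with respect to $\sigma^2$ gives a telescoping sum. Integrating the one remaining term shows that $\|\phi_\sigma*\tilde f-f\|_1\le C\sigma^{2r}$. Apply (A.1) to the convolution integral and integrate over $y$. Uniformly in $x$,
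$$
\Big\|\sum_{z\in h\mathbb Z^d}h^d\tilde f(z|x)\phi_\sigma(\cdot-z)-f(\cdot|x)\Big\|_1\le C\sigma^r\le Cn^{-A}. \tag{A.4}
$$
Part 2 of Assumption 2.1 gives $|\tilde f|\le Cf^{3/4}$. With $\eta$ small enough, it also gives
$$
\tilde f=(1+o(1))f,\qquad h^d|D_x^a\tilde f|\le C_af\qquad\text{on }\{f\ge n^{-2A}/2\}. \tag{A.5}
$$

Choose a smooth, compactly supported function $L$ such that $\sum_{j\in\mathbb Z^d}L(v-j)P(j)=P(v)$ for all polynomials $P$ of degree less than $r$. One obtains it by blending the Lagrange interpolants on the blocks $j+\{0,\dots,r-1\}^d$ with a smooth partition of unity formed by integer translates. Taylor expansion of the $L_1$-valued map $z\mapsto\phi_\sigma(\cdot-z)$ gives, for all $v\in R^d$,
$$
\Big\|\phi_\sigma(\cdot-v)-\sum_{z\in h\mathbb Z^d}L\Big(\frac{v-z}h\Big)\phi_\sigma(\cdot-z)\Big\|_1\le C(h/\sigma)^r\le Cn^{-A}. \tag{A.6}
$$

*Step 2. Paths to the lattice points.* For $q\in\delta\mathbb Z^k\cap X$, take smooth functions $\chi_q$ and $\psi_q$ with values in $[0,1]$ and with derivatives of order $a$ bounded by $C_a\delta^{-|a|}$. The $\chi_q$ sum to one on $X$, and $\chi_q$ is supported in $\{|x-q|_\infty<\delta\}$. The function $\psi_q$ equals one on that set and is supported in $\{|x-q|_\infty<2\delta\}$. Give $q$ the color $q/\delta$ modulo $4$. Distinct $\psi_q$ of the same color have disjoint supports.

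Call $q$ *admissible* if $f(s(q)|q)\ge t_0/2$. Call a pair $(z,q)$, with $z\in h\mathbb Z^d$, *retained* if $q$ is admissible and $f(z|q)\ge n^{-2A}$.

For a retained pair, part 3 of Assumption 2.1 and the boundedness of $f$ give a path from $s(q)$ to $z$ on which $f(\cdot|q)\ge C^{-1}f(z|q)$. By Lemma A.1 the path lies in $\{|y|\le n^\varepsilon\}$. Take finitely many successive points on it at distances at most $h$, round them to the lattice, and erase loops. At most $C(n^\varepsilon/h)^d\le h^{-2d}$ points remain.

Join $s(q)$ and these points by segments, each traversed by a smooth step function that is flat at both ends. The result is a tame curve $\Gamma_{zq}:[0,1]\to R^d$ from $s(q)$ to $z$. It stays within $Ch$ of the original path.

*Step 3. A single curve.* Divide each interval $[l,l+1]$, $l=0,1,\dots$, into equal subintervals. There is one subinterval for each combination of a color and a lattice point with $|z|\le n^\varepsilon$, so there are at most $h^{-2d}$ of them. To a retained pair $(z,q)$, assign the subinterval $I=I(z,q)$ determined by $z$, the color of $q$, and
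$$l=\big\lfloor\log\big(\sup f/f(z|q)\big)\big\rfloor .$$
Then, up to constant factors,
$$
\lambda(u)\asymp e^{-u}\asymp f(z|q),\qquad u\in I(z,q). \tag{A.7}
$$
Let $\xi_I$ be a tame function with values in $[0,1]$, supported in the interior of $I$ and equal to one on its middle third. Let $\omega_I$ be a tame probability density supported in that middle third.

With $\tau_{zq}(u,x)=\xi_{I(z,q)}(u)\psi_q(x)$, define
$$
\gamma(u,x)=s(x)+\sum_{(z,q)\text{ retained}}\Big\{\Gamma_{zq}(\tau_{zq})-s(q)-\tau_{zq}\,[s(x)-s(q)]\Big\}.
$$
The functions $\tau_{zq}$ have disjoint supports, and a summand vanishes where $\tau_{zq}=0$. Hence $\gamma$ is tame and $|\gamma|\le Cn^\varepsilon$. Moreover,
$$
\gamma(u,x)=z\qquad\text{wherever }\chi_q(x)\,\omega_{I(z,q)}(u)\ne0. \tag{A.8}
$$

Let $X'$ be the set of $x\in X$ with $|x-q|_\infty<2\delta$ for some admissible $q$. For $x\in X'$, the point $\gamma(u,x)$ is within $Ch$ either of $s(q)$ for such a $q$, or of the path of a pair with $\tau_{zq}(u,x)>0$. Lemma A.1 and (A.7) show that, for any fixed $C'$,
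$$
f(y|x)\ge C^{-1}\min(1,e^{-u})\qquad\text{if }x\in X',\ |y-\gamma(u,x)|\le C'h. \tag{A.9}
$$

*Step 4. A positive density on the curve.* Define
$$
b_z(x)=h^{d+1}\int\lambda(u)\,L\Big(\frac{\gamma(u,x)-z}h\Big)\,du,\qquad w_z(x)=h^d\tilde f(z|x)-b_z(x).
$$
Let $x\in X'$. By (A.9), the integrand and its $x$-derivatives vanish unless $\min(1,e^{-u})\le Cf(z|x)$. This set of $u$ has logistic probability at most $Cf(z|x)$. Therefore
$$
|b_z|\le Ch^{d+1}f(z|x),\qquad |D^ab_z|\le C_a\delta^{-|a|}h^{-K_0(1+|a|)}f(z|x). \tag{A.10}
$$
If $(z,q)$ is retained and $x$ is in the support of $\chi_q$, then $f(z|x)$ is within a factor of two of $f(z|q)$. By (A.5) and (A.10), $w_z(x)>0$ there. Put
$$
\nu(u,x)=h^{d+1}\lambda(u)+\sum_{(z,q)\text{ retained}}\chi_q(x)\,w_z(x)\,\omega_{I(z,q)}(u).
$$
The summands have disjoint supports. By (A.5), (A.7) and (A.10), the ratio $\nu/\lambda$ is tame on all of $R\times X$. It is also at least $h^{d+1}$.

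Now suppose that $f(s(x)|x)\ge t_0$. Every $q$ with $\chi_q(x)>0$ is then admissible. If such a pair $(z,q)$ is not retained, then $f(z|x)<2n^{-2A}$. The sum of $|w_z(x)|$ over all $z$ with this property is at most
$$Cn^{-A}\sum_zh^df(z|x)^{1/4}\le Cn^{-A}.$$
By (A.6) and (A.8), the integral $\int\phi_\sigma(\cdot-\gamma(u,x))\nu(u,x)\,du$ is therefore within $Cn^{-A}$ in $L_1$ of
$$\sum_z\big(b_z(x)+w_z(x)\big)\phi_\sigma(\cdot-z).$$
With (A.4), this gives
$$
\Big\|\int\phi_\sigma(\cdot-\gamma(u,x))\,\nu(u,x)\,du-f(\cdot|x)\Big\|_1\le Cn^{-A}. \tag{A.11}
$$
In particular $\int\nu\,du=1+O(n^{-A})$. Thus (A.11) remains true when $\nu(\cdot,x)$ is normalized to a probability density.

*Step 5. Quantiles.* For all $x\in X$, put
$$
\nu_-(u,x)=\frac{\int_{-\infty}^u\nu}{\Lambda(u)},\qquad \nu_+(u,x)=\frac{\int_u^\infty\nu}{1-\Lambda(u)},\qquad V=u+\log\nu_--\log\nu_+ .
$$
Both $\nu_-$ and $\nu_+$ are at least $h^{d+1}$. They are tame because $\nu/\lambda$ is tame and $\lambda\le\min(\Lambda,1-\Lambda)$. The derivative
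$$
V_u=\frac\nu\lambda\Big(\frac{1-\Lambda}{\nu_-}+\frac\Lambda{\nu_+}\Big)
$$
is tame and bounded below by $h^{K_0}$. Consequently $1/V_u$ and $\delta V_{x_i}/V_u$ are tame.

Let $Q(\cdot,x)$ be the inverse of $V(\cdot,x)$, and put $T(v,x)=\gamma(Q(v,x),x)$. Applying $\partial_v$ or $\delta\partial_{x_i}$ to $T$ amounts to applying, respectively,
$$V_u^{-1}\partial_u\qquad\text{or}\qquad\delta\partial_{x_i}-(\delta V_{x_i}/V_u)\,\partial_u$$
to $\gamma$. A product of $j$ such operators gives a sum of products of at most $j+1$ tame factors, which carry $j$ derivatives in total. Hence $T$ is tame.

The distribution function of the normalized $\nu(\cdot,x)$ is $\Lambda(V(\cdot,x))$. The normalized mixture in (A.11) therefore equals
$$
\int\phi_\sigma\big(y-T(v,x)\big)\,\lambda(v)\,dv. \tag{A.12}
$$
Its mixing distribution does not depend on $x$.

*Step 6. A finite mixture with polynomial means.* The $r$th derivative in $v$ of the integrand in (A.12) has $L_1(dy\,dv)$ norm at most $C_rh^{-K_1r}$, where $K_1=K_1(d,k)$. Apply (A.1) in $v$ with spacing $h^{K_1+1}$. Discard the nodes with $|v|>A\log n$ and normalize the remaining weights. The $L_1$ error is $O(n^{-A})$, and $O(h^{-K_1-1}\log n)$ components remain.

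Since $n\delta\ge n^{K\varepsilon}h/2$, one can choose $K=K(d,k)$ so that this number is at most $n^{K\varepsilon}$ and
$$n\delta\ge h^{-2K_0-1}.$$
By (A.3), the maps $T(v,\cdot)$ then have Lipschitz constant at most $n$. By Jackson's theorem, they are uniformly within $C_rh^r$ of polynomials of degree at most $n$. Substituting these polynomials changes each component by at most $Ch^r/\sigma\le Cn^{-A}$ in $L_1$. The polynomials are bounded by $Cn^\varepsilon\le n$. $\square$

### Proof of Theorem 2.1

Proposition 2.1 gives the lower bounds. For the upper bounds, write $c=c_G$, fix a small $\varepsilon$ and a large $A$, and let $\Delta=n^{-1+K\varepsilon}$. If $c=\infty$, read $\Delta^c$ as zero.

*Step 1. Smoothing a selection.* Take a selection that attains $c$, and choose $t_0>0$ so that $\Phi\ge5t_0$ along it. Put $j=c-1$ if $c$ is finite and $j=k$ otherwise. For almost every shift, the $j$-skeleton in Lemma A.2 misses the defect set. Indeed, if $c$ is finite, the projection of that set on any $k-j$ coordinates is a null set.

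Fix such a grid with a small mesh, not depending on $n$. Approximate the selection uniformly on the skeleton by a polynomial map $\bar s$. Since $\Phi$ is Lipschitz, the mesh and $\bar s$ can be chosen so that $\Phi(\bar s(\mathcal R(x)),x)\ge4t_0$ for all $x\in X$ with $\varrho(x)>0$.

Let $s$ be the convolution of the bounded map $\bar s\circ\mathcal R$ with a smooth probability kernel of radius $\Delta$. Then $|D^as|\le C_a\Delta^{-|a|}$. If $\varrho(x)\ge C_1\Delta$ and the constant $C_1$ is large, Lemma A.2 gives $|s(x)-\bar s(\mathcal R(x))|\le C/C_1$. Hence
$$
\Phi(s(x),x)\ge3t_0 \tag{A.13}
$$
outside a set of volume $O(\Delta^c)$.

*Step 2. Gates.* Apply Proposition 2.2 to each $s_g$ to get a constant weight mixture $p_g$. The function $f(s_g(x)|x)$ has Lipschitz constant $O(1/\Delta)=o(n)$. So it is uniformly within $t_0/2$ of a polynomial $P_g$ of degree at most $n$. Let
$$\alpha_g\propto\exp(P_g\log^2n).$$
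Where (A.13) holds, every $g$ with $f(s_g(x)|x)<t_0$ has $\alpha_g(x)\le\exp(-t_0\log^2n)$.

Add to each $p_g$ a standard normal component with weight $n^{-A}$, rescaling the other weights. Then $p=\sum_g\alpha_gp_g$ satisfies
$$
H^2(f,p)\le\iint|f-p|\,dy\,F(dx)\le C(\Delta^c+n^{-A}). \tag{A.14}
$$

*Step 3. The KL distance.* For $v\ge0$,
$$v\log v-v+1+v\log^2v\le C(1+\log_+v)^2(\sqrt v-1)^2 .$$
Suppose that $p\ge n^{-A}e^{-C(1+|y|^2)}$, as is the case here. Apply the inequality with $v=f/p$, multiply by $p$ and integrate. On $\{|y|\le n^\varepsilon\}$, $\log_+(f/p)\le Cn^{2\varepsilon}$. On the remaining part of $\{f>p\}$, the integrand is at most $C(\log n+|y|^2)^2f$, and its integral is $O(n^{-A})$. Thus
$$
d_{\rm KL}(f,p)+\int\log^2\frac fp\,dF\le Cn^{4\varepsilon}H^2(f,p)+Cn^{-A}. \tag{A.15}
$$
There are at most $G(n^{K\varepsilon}+1)$ components. Since $\varepsilon$ and $A$ are arbitrary, (A.14) and (A.15) prove the theorem. $\square$

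### Proof of Proposition 3.1

*Part 1.* I first show that for every $t>0$ there is $t'>0$ with the following property. For every $x$, each map from a sphere of dimension at most $i$ into $\{f(\cdot|x)\ge t\}$ extends to the ball with values in $\{f(\cdot|x)\ge t'\}$.

Fix $x_0$, and take a finite polyhedron $P\subset S(x_0)$ that contains $\{f(\cdot|x_0)\ge t/2\}$. The inclusion of its $i$-skeleton in $S(x_0)$ is null-homotopic, by a homotopy with compact image. Every map from such a sphere into $P$ can be deformed, within $P$, into that skeleton. So all these maps extend inside one compact subset of $S(x_0)$. By continuity of $f$, this proves the claim for $x$ near $x_0$. Compactness of $X$ gives a common $t'$.

Now take a grid as in Lemma A.2. At each vertex, choose a point of density at least $\min_x\max_yf(y|x)>0$. Extend the choice successively over the faces of dimensions $1,\dots,i+1$, applying the claim with $x$ fixed at one point of each face. If the mesh is small, fixing and then releasing $x$ each reduce the level by at most a factor of two. The resulting finite sequence of levels does not depend on the mesh, so a small enough mesh exists. Composition with $\mathcal R$ gives a selection with defects of codimension $i+2$, or with none if $i+1=k$.

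Part 3 of Assumption 2.1 makes every $S(x)$ path connected, so $i=0$ is always allowed.

*Part 2.* The claim is immediate if either exponent on the right is infinite. Otherwise, take selections $s$ and $s'$ that attain these exponents, with defect sets $Z$ and $Z'$. After projection onto a large ball, they are bounded.

Replace $s'(x)$ by $s'((1-\eta)x+o)$, where $\eta$ is small and $o\in[0,\eta]^k$, and transform $Z'$ accordingly. This is still a selection. For almost every $o$, the subspaces in $Z$ and $Z'$ meet transversally or not at all. Then $Z\cap Z'$ has codimension at least $c_G+c_{G'}$.

Let $e(x)$ and $e'(x)$ be the distances from $x$ to $Z$ and to $Z'$. The maps
$$s\,\min(1,e/e')\qquad\text{and}\qquad s'\min(1,e'/e)$$
extend continuously to $X\setminus(Z\cap Z')$. At each point, at least one of the two factors equals one. Together the maps form a $(G+G')$-selection. $\square$

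### Proof of Corollary 4.1

I use the following standard result [Ghosal, Ghosh and van der Vaart (2000); Ghosal and van der Vaart (2017), Chapter 8], applied to the joint densities of $(y,x)$. Let $e_N\le\bar e_N\to0$ and $Ne_N^2\to\infty$. Suppose that:

- the set on which $d_{\rm KL}(f,p)$ and $\int\log^2(f/p)\,dF$ are at most $e_N^2$ has prior probability at least $\exp(-Ne_N^2)$;
- the complement of a set $\mathcal P_N$ has prior probability at most $\exp(-5Ne_N^2)$;
- $\mathcal P_N$ is covered by $\exp(N\bar e_N^2)$ Hellinger balls of radius $\bar e_N$.

Then, for a large constant $M$, the posterior probability of $\mathcal P_N\cap\{H\le M\bar e_N\}$ tends to one in probability.

Let $c<\infty$, and put
$$e_N^2=N^{-c/(c+k)+\theta},\qquad\bar e_N=e_N\log N,\qquad n_0=\lceil N^{1/(c+k)}\rceil .$$
Take the approximation of degree $n_0$ from the proof of Theorem 2.1. Choose $\varepsilon$ and $A$ so that it has $m_0\le n_0^{\theta/2}$ components per gate and the resulting bound in (A.15) is $O(n_0^{-c+\theta/2})$.

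The parameter space for $(m_0,n_0)$ is convex and has dimension $D=O(m_0n_0^k)$. Shrink it toward this approximation by the factor $n_0^{-A-3}$. On the resulting set, the density changes by $O(n_0^{-A})$ in $L_1$, and the lower bound on $p$ required for (A.15) still holds. The set has conditional prior probability $n_0^{-(A+3)D}$. Since $D\log n_0=o(Ne_N^2)$, the first condition holds.

Let $\mathcal P_N$ consist of the models with $mn^k\le10Ne_N^2$. The second condition follows from the form of the prior. On $\mathcal P_N$, the density is Lipschitz in $L_1$ as a function of the parameters, with a constant polynomial in $N$, when polynomials carry the supremum norm. The logarithm of the covering number is therefore $O(Ne_N^2\log N)$. This gives the third condition and the upper bound.

Finally, $\mathcal P_N\subset\mathcal M(n_1,G)$ for $n_1=\lceil(10Ne_N^2)^{1/k}\rceil$. By Proposition 2.1, $H^2\ge n_1^{-c-\theta}$ on $\mathcal P_N$. Since $\theta$ is arbitrary, both bounds follow. If $c_G=\infty$, the argument for the upper bound applies with any finite $c$. $\square$

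### Auxiliary lemmas

**Lemma A.1.** *Suppose part 2 of Assumption 2.1 holds, and fix $A,\varepsilon>0$. For all sufficiently large $n$, if $f(y|x)\ge n^{-A}$, then $|y|\le n^\varepsilon$ and*
$$\tfrac12\le\frac{f(y'|x')}{f(y|x)}\le2\qquad\text{whenever }|y-y'|+|x-x'|\le n^{-\varepsilon}.$$

*Proof.* The first claim follows from the decay of $f$. Take $\eta<\min(1,\varepsilon/(2A))$. The function $f^\eta$ is continuous and has a bounded gradient where it is positive, so it is Lipschitz. It is at least $n^{-\varepsilon/2}$ at $(y,x)$, and it changes by $O(n^{-\varepsilon})$ between the two points. $\square$

**Lemma A.2.** *For small $\ell>0$ and a shift $o\in[0,\ell]^k$, consider the cubical grid with vertices $(o+\ell\mathbb Z^k)\cap[\ell,1-\ell]^k$. Its $j$-skeleton is the union of its $j$-dimensional faces. For $0\le j\le k$, there are a function $\varrho:R^k\to[0,1]$ and a continuous map $\mathcal R$ from $\{\varrho>0\}$ to the $j$-skeleton with the following properties.*

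1. *$\varrho$ is $2/\ell$-Lipschitz, and $\mathcal R$ has local Lipschitz constant at most $C/\varrho$.*
2. *$|\mathcal R(x)-x|_\infty\le3\ell$ for $x\in X$.*
3. *If $j<k$, then $\{\varrho=0\}$ is a finite union of affine subspaces of codimension $j+1$, and $\operatorname{vol}\{x\in X:\varrho<v\}\le Cv^{j+1}$. If $j=k$, then $\varrho\equiv1$.*

*Proof.* Project $x$ onto the box covered by the grid. Write the $i$th coordinate of the projection as $m_i+\ell z_i/2$, where $m_i$ is the midpoint of a grid interval and $|z_i|\le1$. Let $\varrho$ be the $(j+1)$st smallest of the $|z_i|$, with $\varrho=1$ if $j=k$. Put
$$
\mathcal R_i(x)=m_i+\frac\ell2\max\{-1,\min(1,z_i/\varrho)\}.
$$
A coordinate with $|z_i|=1$ is left unchanged, so the definitions agree on adjacent cubes. At least $k-j$ coordinates are sent to endpoints of grid intervals, so $\mathcal R(x)$ lies in the skeleton. For $j<k$, $\varrho<v$ means that at least $j+1$ of the $|z_i|$ are below $v$. The listed properties follow from these formulas. $\square$

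**Lemma A.3.** *Suppose part 2 of Assumption 2.1 holds. Fix $A>0$ and $\varepsilon\in(0,1/2)$, and put $t=n^{-A}$ and $\ell=n^{-2\varepsilon}$. Let $\mu_1,\dots,\mu_G$ be means allowed in $\mathcal M(n,G)$, or means with Lipschitz constant at most $n$. Put $W=\{x:\Phi(\mu(x),x)<4t\}$.*

*Let $x_0\in[\ell,1-\ell]^k$ satisfy $\Phi(\mu(x_0),x_0)<t$, and let $P$ be a coordinate plane of dimension $j\ge1$ through $x_0$. Then, for all $n$ beyond a threshold that does not depend on $\mu$, $x_0$ or $P$,*
$$\operatorname{vol}_j(W\cap P)\ge n^{-j-3k(G+1)\varepsilon}.$$

*Proof.* Work inside $P$, and let $B(r)$ be the cube with center $x_0$ and half side $r$. Put $r_i=n^{-1-3i\varepsilon}$ and $W_g=\{x:f(\mu_g(x)|x)<4t\}$, so that $W=\bigcap_gW_g$. By Lemma A.1, $|\mu_g|\le n^\varepsilon$ outside $W_g$, and
$$
|\mu_g(x)-\mu_g(x_0)|+|x-x_0|\le n^{-\varepsilon}\quad\Longrightarrow\quad x\in W_g. \tag{A.16}
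$$
For Lipschitz means, (A.16) gives $B(r_1)\subset W$, which proves the claim.

*Polynomial means bounded by $n$ on $B(\ell/2)$.* Bernstein's inequality on nested cubes gives $|D^a\mu_g|\le C_an(n/\ell)^{|a|}$ on $B(\ell/4)$. Since $r_1n/\ell=n^{-\varepsilon}$, a Taylor polynomial $T_g$ of degree depending only on $\varepsilon$ is within $1/n$ of $\mu_g$ on $B(r_1)$.

Call $i$ *exceptional for $g$* if the complement of $W_g$ fills at least a fraction $1/(2G)$ of $B(r_i)$. In that case, the Remez inequality gives $|T_g|\le Cn^\varepsilon$ on $B(r_i)$. Markov's inequality then bounds the gradient of $T_g$ there by $Cn^\varepsilon/r_i$. So $\mu_g$ varies by $O(n^{-2\varepsilon})$ on $B(r_{i+1})$, and (A.16) gives $B(r_{i+1})\subset W_g$.

Each $g$ therefore has at most one exceptional index. Some $i\le G+1$ is exceptional for no $g$. Then $W$ fills at least half of $B(r_i)$, which proves the claim.

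*Unbounded polynomial means, $G=1$.* Suppose that the asserted volume bound fails. Take $x_1\in B(\ell/2)$ and a coordinate $U$ of $\mu_1$. Rescale the cube with center $x_1$ and half side $\ell/2$ to $[-1,1]^j$. In these coordinates, $W$ has volume $o(n^{-j})$, and the Remez inequality gives $|U|\le(8j)^nn^\varepsilon$.

Fix an integer $b$ with $8j(3/4)^b\le1$, and put
$$\tilde U(z)=U(z)\prod_{i=1}^j(1-z_i^2)^{bn}.$$
This polynomial has degree $O(n)$. It is bounded by $n^\varepsilon$ outside $W$ and also outside $[-1/2,1/2]^j$. If its maximum modulus exceeded $2n^\varepsilon$, the maximum would be attained in $[-1/2,1/2]^j$. Bernstein's inequality would then give $|\tilde U|>n^\varepsilon$ on a cube of side $1/(Cn)$. That cube would lie in $W$, which is impossible.

Thus $|U(x_1)|\le2n^\varepsilon$, and $\mu_1$ is bounded by $n$ on $B(\ell/2)$. The previous case now gives the volume bound, a contradiction. $\square$
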